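\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathfrak{R}_T}

\title{Trading a Round for a Feasibility Step:\\ A Short Proof for Online Convex Optimization\\ with Long Term Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
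\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Mahdavi, Jin and Yang that an online learner can attain $O(\sqrt{T})$ regret and $O(T^{3/4})$ violation of the constraints without projecting onto its domain. Our learner submits its iterate when the iterate is nearly feasible. Otherwise it submits the origin and takes a gradient step on a violated constraint. The bound on the violation then holds by construction, and the bound on the regret is the usual analysis of gradient descent with one more case. We recover both inequalities of the original theorem with their explicit constants, for every horizon, and the violation is $O(T^{-1/4})$ in each round. We also give a direct proof for the original primal-dual algorithm, and show that for this algorithm one constant in the published statement has to be corrected.
\end{abstract}

\section{Introduction}
In online convex optimization a learner commits to a point $\x_t$ in each round $t=1,\ldots,T$, after which an adversary reveals a convex loss $f_t$. The learner competes with the best point $\x_*$ of a convex domain $\K\subseteq\R^d$, and is judged by the regret
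\[
\Reg=\sum_{t=1}^T \bigl[f_t(\x_t)-f_t(\x_*)\bigr],\qquad
\x_*\in\mathop{\arg\min}_{\x\in\K}\sum_{t=1}^T f_t(\x).
\]
Online gradient descent (OGD) has regret $O(\sqrt T)$ \citep{zinkevich}, but it projects onto $\K$ in every round, which can cost far more than the gradient step. For a domain given by convex inequalities $g_i(\x)\le0$, \citet{mjy} proposed to project only onto a surrounding ball and to control the sums $\sum_t g_i(\x_t)$. Their main theorem says that one first order step per round is enough for $O(\sqrt T)$ regret and $\sum_t g_i(\x_t)\le O(T^{3/4})$.

The theorem has been extended in many directions. \citet{jenatton} obtained a range of trade-offs between the two bounds. \citet{yuan} bounded the positive parts of the violations, and proved an $O(T^{-1/6})$ bound in each round for smooth constraints. Under Slater's condition, \citet{ynw} reduced the violation to $O(\sqrt T)$. Without that condition, \citet{sinha} reached $O(\sqrt T\log T)$ even for constraints that change over time; see also \citet{yll}. With constants that depend on the geometry of the domain or of the constraints, $O(\sqrt T)$ regret is possible with no violation at all \citep{garber,hutchinson}. Our aim is a simpler proof of the original guarantee, and we do not improve these later rates.

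The work closest to ours concerns the switching subgradient method of \citet{polyak}, which steps on the objective at nearly feasible points and on a constraint elsewhere. \citet{titov} applied it to online losses, and \citet{garber} used similar constraint steps in place of a projection. In both papers the constraint steps take place between the rounds and incur no loss, so a separate argument has to bound their number.

We use the same two kinds of step. The new point, as far as we know, is the accounting: each constraint step takes up one round, in which the learner submits the origin, and the tolerance is chosen so that the progress of the step pays for the regret of that round. No steps have to be counted. Falling back on a default action is itself a familiar device, for example in conservative bandits \citep{wu}. Our contributions are the following:
\begin{itemize}
\item A proof of both bounds in Theorem~4 of \citet{mjy}, with their constants and at no greater cost per round, from a single inequality with two cases (Lemma~\ref{lem:round} and Theorem~\ref{thm:main}).
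\item From the same inequality, $O(T^{2/3})$ regret with no violation for general convex constraints. \citet{mjy} needed the mirror prox method and linear constraints for this rate.
\item For the original primal-dual algorithm, a direct proof that uses no saddle point problem, together with a correction of the constant in its violation bound.
\end{itemize}
Section~\ref{sec:setting} states the bounds to be proved. Section~\ref{sec:main} contains the short proof and its variant without violation. Section~\ref{sec:pd}, which is independent of it, treats the primal-dual algorithm. Section~\ref{sec:con} closes with two questions.

\section{Notation and Setting}
\label{sec:setting}
We write $\|\cdot\|$ for the Euclidean norm, $\mathbb{B}$ for its unit ball, $[m]=\{1,\ldots,m\}$ and $[z]_+=\max(0,z)$. The assumptions are those of \citet{mjy}. The domain satisfies
\[
\K=\{\x\in\R^d: g_i(\x)\le0,\ i\in[m]\},\qquad r\mathbb{B}\subseteq\K\subseteq\B=R\mathbb{B},
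\]
where $r,R>0$. In particular $\zero\in\K$. The horizon $T$ and the functions $g_i$ are known in advance. All $f_t$ and $g_i$ are convex and $G$-Lipschitz on $\B$, and $\nabla$ denotes a subgradient of norm at most $G$. Let
\[
F=\max_{t\in[T]}\max_{\x,\x'\in\K}\bigl[f_t(\x)-f_t(\x')\bigr],\qquad D=\max_{i\in[m]}\max_{\x\in\B}g_i(\x).
\]
We write $\bar F$ for the first quantity with $\B$ in place of $\K$, and $\bar D$ for the second with $|g_i|$ in place of $g_i$.

Theorem~4 of \citet{mjy} takes parameters
\begin{equation}\label{eq:param}
a=R\sqrt{(m+1)G^2+2mD^2},\qquad \eta=\frac{R^2}{a\sqrt T},\qquad \delta\ge(m+1)G^2+2m\delta^2\eta^2,
\end{equation}
and states that, for large enough $T$, a primal-dual gradient method achieves
\begin{align}
\Reg&\le a\sqrt T,\label{eq:regret}\\
\sum_{t=1}^T g_i(\x_t)&\le\sqrt{2\bigl(FT+a\sqrt T\bigr)\sqrt T\left(\frac{\delta R^2}{a}+\frac{ma}{R^2}\right)},\qquad i\in[m].\label{eq:violation}
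\end{align}

Apart from the subgradient inequality, we use one standard fact: the projection $\Pi_{\mathcal C}$ onto a closed convex set $\mathcal C$ does not increase the distance to any $\z\in\mathcal C$. For $\y'=\Pi_{\mathcal C}(\y-\bv)$, expanding $\|\y-\bv-\z\|^2$ therefore gives
\begin{equation}\label{eq:step}
\|\y-\z\|^2-\|\y'-\z\|^2\ \ge\ 2\bv^\top(\y-\z)-\|\bv\|^2 .
\end{equation}

\section{Long Term Constraints by Switching}
\label{sec:main}
Let us first recall where the effort goes in earlier proofs. The penalty and primal-dual analyses bound the regret plus some function of the violation, and then isolate the violation through a lower bound on the regret. The most direct of these that we know is due to \citet{yuan}, whose algorithm amounts to OGD with a penalty proportional to $\sum_i[g_i]_+^2/\eta$. There one must absorb the gradient of the penalty, bound the regret from below, and pass from squared violations to violations. The short proof of \citet{sinha} uses an exponential potential and the regret bound for adaptive step sizes. \citet{hutchinson} avoid penalties, but add a feasibility analysis based on an error bound and a contraction. The argument below has none of these steps, because the violation needs no analysis.

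\subsection{An Algorithm with $O(\sqrt T)$ Regret Bound and $O(T^{-1/4})$ Violation in Each Round}
The idea is to compare a cost with a gain. Submitting the origin costs at most $F$ in regret. If a constraint is violated by more than $\epsilon$, a step on that constraint reduces the squared distance to every point of $\K$ by $\epsilon^2/G^2$. In the analysis of OGD this reduction is worth $\epsilon^2/(2\eta G^2)$ in regret. Algorithm~\ref{alg:switch} chooses $\epsilon$ to make the two amounts equal. In each round it evaluates the constraints at one point, computes one subgradient, and projects onto the ball.

\begin{algorithm}[ht]
\caption{Switching Gradient Descent with Fallback to the Origin}
\label{alg:switch}
\begin{algorithmic}[1]
\STATE {\bf Input}: constraints $g_i$, $i\in[m]$, step size $\eta>0$, and tolerance $\epsilon=G\sqrt{2\eta F}$
\STATE {\bf Initialization}: $\y_1=\zero$
\FOR{$t=1,2,\ldots,T$}
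\IF{$g_i(\y_t)\le\epsilon$ for all $i\in[m]$}
\STATE (Accept) Submit $\x_t=\y_t$, receive $f_t$, and set $\bv_t=\eta\nabla f_t(\y_t)$
\ELSE
\STATE (Reject) Submit $\x_t=\zero$, pick $i$ with $g_i(\y_t)>\epsilon$, and set $\bv_t=(\epsilon/G^2)\nabla g_i(\y_t)$
\ENDIF
\STATE Update $\y_{t+1}=\Pi_\B(\y_t-\bv_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The following lemma says that the one-round inequality of \citet{zinkevich} holds in both kinds of round.

\begin{lemma}\label{lem:round}
For every $\x\in\K$ and $t\in[T]$, Algorithm~\ref{alg:switch} satisfies
\begin{equation}\label{eq:round}
\|\y_t-\x\|^2-\|\y_{t+1}-\x\|^2\ \ge\ 2\eta\bigl[f_t(\x_t)-f_t(\x)\bigr]-\eta^2G^2 .
\end{equation}
\end{lemma}
\begin{proof}
By (\ref{eq:step}), the left side is at least $2\bv_t^\top(\y_t-\x)-\|\bv_t\|^2$. In an accepted round this gives the claim, since $\nabla f_t(\y_t)^\top(\y_t-\x)\ge f_t(\x_t)-f_t(\x)$ and $\|\bv_t\|\le\eta G$. In a rejected round we have $\nabla g_i(\y_t)^\top(\y_t-\x)\ge g_i(\y_t)-g_i(\x)>\epsilon$ and $\|\bv_t\|\le\epsilon/G$. Since $\x_t=\zero\in\K$,
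\[
2\bv_t^\top(\y_t-\x)-\|\bv_t\|^2\ \ge\ \frac{\epsilon^2}{G^2}\ =\ 2\eta F\ \ge\ 2\eta\bigl[f_t(\x_t)-f_t(\x)\bigr].\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $T\ge1$ and $a\ge RG$, and set $\eta=R^2/(a\sqrt T)$. The solutions of Algorithm~\ref{alg:switch} satisfy
\[
\Reg\le a\sqrt T\qquad\text{and}\qquad g_i(\x_t)\le RG\sqrt{2F/a}\;T^{-1/4}\quad\text{for all } i\in[m],\ t\in[T].
\]
In particular, (\ref{eq:regret}) and (\ref{eq:violation}) hold for $a$ and every $\delta$ as in (\ref{eq:param}).
\end{theorem}
\begin{proof}
Summing (\ref{eq:round}) with $\x=\x_*$ and using $\|\y_1-\x_*\|\le R$ gives
\begin{equation}\label{eq:ogd}
\Reg\le\frac{R^2}{2\eta}+\frac{\eta G^2T}{2},
\end{equation}
and each of the two terms is at most $a\sqrt T/2$. Every submitted point either passed the test or is the origin, so $g_i(\x_t)\le\epsilon=RG\sqrt{2F/a}\,T^{-1/4}$. Finally, (\ref{eq:param}) implies $a\ge RG$ and $\delta\ge G^2$, so
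$T\epsilon=\bigl(2FT\sqrt T\,G^2R^2/a\bigr)^{1/2}$ is at most the right side of (\ref{eq:violation}).
\end{proof}

This completes the proof of the main result. The rest of the paper is not needed for it.

\begin{remark}
The choice $a=RG$ gives $\Reg\le RG\sqrt T$, the usual bound for OGD with exact projections, and $\sum_t\max_i[g_i(\x_t)]_+\le\sqrt{2FRG}\,T^{3/4}$. Neither bound involves $m$, $D$ or $r$, and of the assumption $r\mathbb{B}\subseteq\K$ we used only $\zero\in\K$. Moreover, (\ref{eq:ogd}) and $g_i(\x_t)\le G\sqrt{2\eta F}$ hold for every $\eta>0$. Taking $\eta=T^{-2/3}$ bounds both the regret and the total violation by $O(T^{2/3})$. These are the rates of Theorem~12 in \citet{mjy}, which \citet{jenatton} extended to nonlinear constraints.
\end{remark}

\begin{remark}
The learner does not have to know $F$. The proof uses only $f_t(\zero)-f_t(\x)\le F$ for $\x\in\K$, so $F$ can always be replaced by $GR$. It can also be replaced in round $t$ by a running estimate $F_t$. Start from $F_1=0$ and change the estimate only after a rejected round, to $F_{t+1}=\max\{F_t,R\|\nabla f_t(\zero)\|\}$. In such a round $f_t(\zero)-f_t(\x)\le F_{t+1}$, so (\ref{eq:round}) loses at most $2\eta(F_{t+1}-F_t)$. The regret bound therefore grows by at most $F_{T+1}\le GR$. The subgradient inequality at $\zero$ gives $R\|\nabla f_t(\zero)\|\le\bar F$, so the violation bound holds with $\bar F$ in place of $F$.
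\end{remark}

\subsection{An Algorithm with $O(T^{2/3})$ Regret Bound and No Violation}
To submit only feasible points, we set the tolerance to zero and obtain the margin by shrinking the comparator, as in \citet{flaxman} and \citet{garber}. Fix $\xi\in(0,1]$ and change Algorithm~\ref{alg:switch} in two places. A round is accepted only if $\y_t\in\K$. In a rejected round we pick $i$ with $g_i(\y_t)>0$ and set
\[
\bv_t=\xi r\,\bn_t,\qquad \bn_t=\nabla g_i(\y_t)/\|\nabla g_i(\y_t)\| .
\]
The subgradient is nonzero because $g_i(\zero)<g_i(\y_t)$.

\begin{theorem}\label{thm:feasible}
Suppose $F>0$, and set $\xi=T^{-1/3}$ and $\eta=\xi^2r^2/(2F)$. The modified algorithm has $\x_t\in\K$ for all $t\in[T]$, and
\[
\Reg\le F\left(1+\frac{R^2}{r^2}\right)T^{2/3}+\frac{r^2G^2}{4F}\,T^{1/3}.
\]
\end{theorem}
\begin{proof}
Feasibility holds by construction. Let $\x=(1-\xi)\x_*\in\K$. In a rejected round, the point $\x+\xi r\bn_t$ is a convex combination of $\x_*$ and $r\bn_t$, so it lies in $\K$. The subgradient inequality for $g_i$ then gives $\bn_t^\top(\y_t-\x-\xi r\bn_t)>0$, and hence
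\[
2\bv_t^\top(\y_t-\x)-\|\bv_t\|^2\ge\xi^2r^2=2\eta F.
\]
Thus (\ref{eq:round}) holds for this $\x$ in every round, and the regret against $\x$ is at most $R^2/(2\eta)+\eta G^2T/2$. By convexity $f_t(\x)-f_t(\x_*)\le\xi F$, so passing to $\x_*$ adds at most $\xi FT$. Substituting $\xi$ and $\eta$ gives the bound.
\end{proof}

\section{A Direct Analysis of the Primal-Dual Algorithm}
\label{sec:pd}
Theorem~\ref{thm:main} attains (\ref{eq:regret}) and (\ref{eq:violation}) with a different algorithm from that of \citet{mjy}. We now derive the bounds for their algorithm from (\ref{eq:step}) as well. Write $\bg=(g_1,\ldots,g_m)$. The algorithm keeps a pair $\z_t=(\x_t,\blambda_t)$, starts at $\z_1=(\zero,\zero)$, submits $\x_t$, and updates
\begin{equation}\label{eq:pd}
\z_{t+1}=\Pi_{\B\times\R_+^m}(\z_t-\eta\bv_t),\qquad
\bv_t=\Bigl(\nabla f_t(\x_t)+\sum_{i=1}^m\lambda_t^i\nabla g_i(\x_t),\ \ \delta\eta\blambda_t-\bg(\x_t)\Bigr).
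\end{equation}

Two constants need care here. The original proof uses $g_i(\x_t)^2\le D^2$ and $\Reg\ge-FT$, although $g_i(\x_t)$ may be negative and $\x_t$ may lie outside $\K$. What it establishes is therefore the statement with $\bar D$ and $\bar F$; the latter is also the constant used by \citet{yuan}. The rates in $T$ are unaffected, but some correction is necessary.

\begin{proposition}\label{prop:example}
There is an instance with $D=\bar D$, and with $T$ as large as desired, on which the iteration (\ref{eq:pd}) with parameters satisfying (\ref{eq:param}) violates (\ref{eq:violation}).
\end{proposition}

The example is given in Appendix~\ref{app:example}. We prove the corrected statement in a slightly stronger form, without the factor $m$ in the last term. We compare $\z_t$ with the single point $(\x_*,\zero)$ and read the violation off the recursion for $\blambda_t$, as is done for virtual queues \citep{neely,ynw}.

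\begin{theorem}\label{thm:pd}
Let $a,\eta,\delta$ satisfy (\ref{eq:param}) with $\bar D$ in place of $D$. Then the iteration (\ref{eq:pd}) has $\Reg\le a\sqrt T$ and
\[
\sum_{t=1}^T g_i(\x_t)\le\sqrt{2\bigl(\bar FT+a\sqrt T\bigr)\sqrt T\left(\frac{\delta R^2}{a}+\frac{a}{R^2}\right)},\qquad i\in[m].
\]
\end{theorem}
\begin{proof}
Let $\z=(\x_*,\zero)$. Since $\lambda_t^i\ge0$ and $\nabla g_i(\x_t)^\top(\x_t-\x_*)\ge g_i(\x_t)$,
\[
\bv_t^\top(\z_t-\z)\ge f_t(\x_t)-f_t(\x_*)+\delta\eta\|\blambda_t\|^2 .
\]
By the Cauchy--Schwarz inequality and the choice of $a$ and $\delta$,
\[
\|\bv_t\|^2\le(m+1)G^2\bigl(1+\|\blambda_t\|^2\bigr)+2m\bar D^2+2\delta^2\eta^2\|\blambda_t\|^2\le\frac{a^2}{R^2}+\delta\|\blambda_t\|^2 .
\]
Applying (\ref{eq:step}) to the step $\eta\bv_t$ and summing over $t$, we get
\begin{equation}\label{eq:energy}
2\eta\Reg+\|\blambda_{T+1}\|^2+\delta\eta^2\sum_{t=1}^T\|\blambda_t\|^2\le R^2+\frac{\eta^2a^2T}{R^2}=2\eta a\sqrt T,
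\end{equation}
which contains the regret bound. Next, the update gives $\eta g_i(\x_t)\le\lambda^i_{t+1}-\lambda^i_t+\delta\eta^2\lambda^i_t$. We sum this over $t$ and use the Cauchy--Schwarz inequality, (\ref{eq:energy}) and $\Reg\ge-\bar FT$:
\[
\eta\sum_{t=1}^Tg_i(\x_t)\le\lambda^i_{T+1}+\delta\eta^2\sum_{t=1}^T\lambda^i_t
\le\sqrt{(1+\delta\eta^2T)\cdot2\eta\bigl(\bar FT+a\sqrt T\bigr)} .
\]
Dividing by $\eta$ finishes the proof, since $\delta\eta T+1/\eta=\sqrt T\,(\delta R^2/a+a/R^2)$.
\end{proof}

\section{Conclusion}
\label{sec:con}
We have shown that the guarantee of \citet{mjy} follows from the analysis of OGD with one extra case. The proof also explains the exponent $3/4$. A constraint step pays for a lost round once the violation is of order $\sqrt\eta$, and $T\sqrt\eta$ is of order $T^{3/4}$ at the usual step size.

The short proof relies on two features of the original setting: a feasible point is known, and the constraints can be evaluated before a solution is submitted. Theorem~\ref{thm:pd} uses neither. We leave open whether an equally short argument covers the bandit setting of \citet{mjy}, in which violation is charged at the queried points. We also do not know whether the bound $O(T^{-1/4})$ in each round can be improved at the same cost and regret, with constants that depend only on $G$ and $R$.

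\appendix
\section{Proof of Proposition~\ref{prop:example}}
\label{app:example}
Take $d=m=R=1$, $r=1/100$ and $\kappa=T^{-1/4}$, and let
\[
f_t(x)=1-x,\qquad g_1(x)=\kappa(|x|-r).
\]
Then $\K=[-r,r]$, $G=1$, $F=2r$ and $D=\bar D=\kappa(1-r)$. Hence $a\le2$, and $a\to\sqrt2$ as $T\to\infty$. For large $T$ we have $\eta\le1/4$, so $\delta=4$ satisfies (\ref{eq:param}).

The update gives $0\le\lambda_{t+1}\le(1-4\eta^2)\lambda_t+\eta\kappa$, so $\lambda_t\le\kappa/(4\eta)$ by induction. It follows that
\[
|\lambda_t\nabla g_1(x_t)|\le\frac{\kappa^2}{4\eta}=\frac a4\le\frac12,
\]
and therefore $x_{t+1}\ge\min\{1,x_t+\eta/2\}$. Thus $x_t=1$ for all $t\ge1+4\sqrt T$, and
\[
\sum_{t=1}^Tg_1(x_t)=\bigl(0.99-o(1)\bigr)T^{3/4}.
\]
The right side of (\ref{eq:violation}) equals $\bigl((12\sqrt2\,r)^{1/2}+o(1)\bigr)T^{3/4}$, and $(12\sqrt2\,r)^{1/2}<0.42$. So (\ref{eq:violation}) fails for all large $T$. \qed

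\end{document}
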